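\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Np}{N_{\mathrm p}}
\newcommand{\no}[1]{\|#1\|_{\mathrm o}}
\newcommand{\Eo}{E_{\mathrm o}}
\newcommand{\Co}{C_{\mathrm o}}
\newcommand{\xe}{x_{\mathrm e}}
\newcommand{\ze}{\widehat z_{\mathrm e}}

\title{Recursive Feasibility of a Data-Driven Reference Governor\\
by a Backward Lipschitz Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Nguyen's theorem on recursive
feasibility and constraint satisfaction for a data-driven reference
governor. The governor, its admissible set, and the conclusions are
unchanged. As in the original, the plant is a finite-lag linear
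recurrence with bounded disturbances, the model set is compact, the
propagation gain is below one, the horizon is long enough to fill the
reference history, and the initial pair is admissible. We treat the
admissibility tests as functions of the current history and generate them
by a backward recursion. One Lipschitz estimate for this recursion shows
that the largest test value in each constraint row cannot increase while
the reference is held. The proof needs no tube inclusion, terminal
invariant set, or elimination of a terminal radius. The same inequality
yields Nguyen's extension to bounded sensor noise, under its forcing bound
and initial physical-safety condition.
\end{abstract}

\section{Introduction}

A reference governor accepts a new reference only when holding it would be
safe. The accepted pairs of states and references form an admissible set,
as in \citet{gilbert1991} and, with bounded disturbances,
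\citet{gilbert1999}. If this set is closed and invariant under a held
reference, safety of the governor follows by induction on time. The
substance of such a theorem therefore lies in the invariance.

\citet{nguyen2026} builds a data-driven reference governor (DDRG) whose
admissible set is defined by stage tests and two terminal tests. The main
result, Theorem~5 of that paper, is recursive feasibility and constraint
satisfaction for every data-consistent model. Its proof places the
prediction tube restarted at the next sample inside the preceding tube. It
then constructs invariant terminal sets indexed by a radius, proves
invariance of an auxiliary admissible set for each radius, and identifies
the admissible set with the union of these sets. We know of no other proof
of this theorem.

The closest arguments come from robust model predictive control (MPC).
\citet{limon2002} tighten constraints using a Lipschitz constant of the
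dynamics. \citet{koehler2019,koehler2021} propagate a scalar tube size
under state-dependent uncertainty. They prove recursive feasibility by
comparing two successive predictions and their tubes, and then invoking a
terminal set. \citet{sasfi2023} make the initial tube a decision variable,
so that the previous solution can simply be shifted. This option is
unavailable for the DDRG, whose tests always start from the measured
history with radius zero.

Our proof draws on a different group of ideas. Backward recursions for
robust invariance go back to \citet{bertsekas1972}; see also
\citet{kolmanovsky1998}. Carrying a Lipschitz constant through a backward
recursion is a familiar device in dynamic programming
\citep{hinderer2005}. \citet{gilbert2002} define a governor through a
scalar function of the state and reference, and \citet{freire2026} relate
robust safety margins of governors to barrier functions.
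\citet{parsi2023} stress that recursive feasibility is a one-step property
from which constraint satisfaction follows without bounds on future
trajectories.

We observe that the stage and terminal-entry tests of the DDRG, although
defined by forward propagation, satisfy an exact backward recursion. This
has two consequences.

\begin{enumerate}
\item \textbf{Invariance from one estimate.}
Each backward step multiplies a Lipschitz bound by the propagation gain
$q$. This estimate handles both the restart and the end of the horizon.
For a compact model set, $q<1$, a horizon that fills the reference
history, and admissible initialization, it gives every conclusion of
Nguyen's main theorem (Theorem~\ref{thm:rg}).

\item \textbf{A common certificate for exact and noisy measurements.}
The resulting inequality does not involve the constraint limits. It
therefore applies to the shifted limits used with bounded sensor noise.
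With Nguyen's sensor-completion argument, forcing bound, and initial
physical-safety condition, it gives Theorem~6 of that paper
(Theorem~\ref{thm:noise}).
\end{enumerate}

The governor and both theorems are Nguyen's. Our contribution is the proof
of invariance. No result of that paper is assumed, and the only result we
quote is the continuity of finite convex functions.

Section~\ref{sec:setup} specifies the system and the tests.
Section~\ref{sec:proof} proves the main theorem.
Section~\ref{sec:noise} adds sensor noise, and
Section~\ref{sec:comparison} compares the proofs.

\section{Problem setup}
\label{sec:setup}

\subsection*{Notation}
We write $\col$ for vertical stacking and $H_i$ for row $i$ of $H$.
Inequalities between vectors hold entry by entry. The symbol $\no{\cdot}$
denotes an arbitrary fixed norm on output histories and also its induced
matrix norm. We use $q^0=1$ for every $q\ge0$.

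\subsection{System and prior knowledge}

Fix a history length $\ell\ge1$ and put $L=\ell-1$. The output
$y_k\in\mathbb R^p$ and applied reference $v_k\in\mathbb R^m$ obey
\begin{equation}
 y_{k+1}=\sum_{j=0}^{L}F_jy_{k-j}+\sum_{j=0}^{L}G_jv_{k-j}+w_k,
 \qquad w_k\in\mathcal W:=\{w:\|w\|_\infty\le\bar w\},
 \label{eq:system}
\end{equation}
with unknown coefficients $\Theta=[\,F_0\ \cdots\ F_L\ G_0\ \cdots\ G_L\,]$.
The constraints are $Hy_k\le h$ and $v_k\in\mathcal V$, where
$\mathcal V$ is compact.

The model set $\mathcal P$ consists of the matrices in a prior set
$\mathcal K\ni\Theta$ that reproduce every transition of an offline record
of \eqref{eq:system} with a residual in $\mathcal W$. The residuals of
$\Theta$ are the offline disturbances, so $\Theta\in\mathcal P$. Assume
that $\mathcal P$ is compact, and fix a nominal model
$\widehat\Theta\in\mathcal P$. \citet{nguyen2026} also assumes stability
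of \eqref{eq:system} and unit steady-state tracking. We do not use these
two assumptions.

\subsection{Histories and one-step prediction}

The stored history is $\xi_k=\col(z_k,u_k)$, where
\[
 z_k=\col(y_k,\ldots,y_{k-L}),\qquad u_k=\col(v_{k-1},\ldots,v_{k-L}).
\]
A \emph{pair} $x=(\xi,v)$ consists of a history and a reference. We
identify it with the regressor $\col(z,v,u)$, so that \eqref{eq:system}
reads $y_{k+1}=\Theta x_k+w_k$ with $x_k=(\xi_k,v_k)$. For
$e\in\mathbb R^{\ell p}$, the pair $x+e$ is obtained by adding $e$ to the
block $z$ only. Write $z=\col(z^{(0)},\ldots,z^{(L)})$,
$u=\col(u^{(1)},\ldots,u^{(L)})$, $\Co z=z^{(0)}$, and
$\Eo w=\col(w,0_{Lp})$.

One nominal step under a held reference is the linear map $\Psi$ on pairs
given by
\[
 z\mapsto\col(\widehat\Theta x,z^{(0)},\ldots,z^{(L-1)}),\qquad
 u\mapsto\col(v,u^{(1)},\ldots,u^{(L-1)}),\qquad v\mapsto v.
\]
For a model $M$ with output coefficients $F_j(M)$, let
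\[
 \mathsf A_Mz=\col\Bigl(\sum_{j=0}^LF_j(M)z^{(j)},z^{(0)},\ldots,
 z^{(L-1)}\Bigr),\qquad
 \widehat{\mathsf A}=\mathsf A_{\widehat\Theta}.
\]
When $L=0$, the block $u$ and the shifted output blocks are absent. The
gains and the one-step error bound are
\begin{gather*}
 a=\no{\widehat{\mathsf A}},\qquad
 \delta_A=\max_{M\in\mathcal P}\no{\mathsf A_M-\widehat{\mathsf A}},\qquad
 q=a+\delta_A,\\
 b(x)=\max_{M\in\mathcal P}\no{\Eo(M-\widehat\Theta)x}+\omega,\qquad
 \omega=\max_{w\in\mathcal W}\no{\Eo w}.
\end{gather*}
Compactness makes these quantities finite. In Nguyen's notation,
$b=\beta+\omega$.

\subsection{Admissibility tests}

Assume $q<1$ and fix an integer horizon $\Np\ge\max\{1,L\}$. For each
reference $v$, the map $\Psi$ has exactly one fixed point $\xe=\xe(v)$
with that reference. Its reference history consists of $L$ copies of $v$.
Its output history $\ze(v)$ solves a linear system with matrix
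$I-\widehat{\mathsf A}$, which is invertible because $a<1$. In particular,
$\xe$ is linear in $v$. Define the radii by
\begin{equation}
 \rho_0=0,\qquad \rho_{j+1}(x)=q\rho_j(x)+b(\Psi^jx).
 \label{eq:radius}
\end{equation}
For each constraint row, put $d_i=\max_{\no e\le1}|H_i\Co e|$, and define
\begin{equation}
\begin{aligned}
 g_{i,0}(x)&=H_i\Co z,
   &\qquad g_{i,j}&=g_{i,0}\circ\Psi^j+d_i\rho_j,\\
 \tau_0(x)&=\no{z-\ze(v)},
   &\tau_j&=\tau_0\circ\Psi^j+\rho_j,\\
 c_i(v)&=H_i\Co\ze(v),
   &\mu(v)&=b(\xe)/(1-q).
\end{aligned}
\label{eq:functions}
\end{equation}
The admissible set $\mathcal S_{\Np}$ of \citet{nguyen2026} is the set of
pairs with $v\in\mathcal V$ such that, in every row,
\begin{equation}
 g_{i,j}(x)\le h_i\quad(0\le j<\Np),\qquad
 c_i(v)+d_i\mu(v)\le h_i,\qquad
 c_i(v)+d_i\tau_{\Np}(x)\le h_i.
 \label{eq:tests}
\end{equation}
These are the stage, floor, and entry tests, respectively.

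\section{Backward Constraint Certification}
\label{sec:proof}

\subsection{Backward recursion}

Call $x^+$ a \emph{successor} of $x$ if $x^+=\Psi x+e$ with
$\no e\le b(x)$. Since $\Theta\in\mathcal P$ and $w_k\in\mathcal W$, the
pair
\begin{equation}
 (\xi_{k+1},v_k)=\Psi x_k+\Eo\bigl((\Theta-\widehat\Theta)x_k+w_k\bigr)
 \label{eq:successor}
\end{equation}
is a successor of $x_k$.

For $\lambda\ge0$, call a real function $f$ of pairs
\emph{$\lambda$-Lipschitz} if $f(x+e)\le f(x)+\lambda\no e$ for all $x$
and $e$. Only the output history is perturbed in this definition.
Replacing $x$ by $x+e$ adds $\widehat{\mathsf A}e$ to $\Psi x$ and adds
$(\mathsf A_M-\widehat{\mathsf A})e$ to $\Eo(M-\widehat\Theta)x$. Hence
\begin{equation}
 b\text{ is $\delta_A$-Lipschitz},\qquad
 f\circ\Psi\text{ is $a\lambda$-Lipschitz whenever $f$ is
 $\lambda$-Lipschitz}.
 \label{eq:lipschitz}
\end{equation}

\begin{proposition}[Backward Lipschitz recursion]
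\label{prop:backward}
Let $f_0$ be $\lambda$-Lipschitz and set
$f_j=f_0\circ\Psi^j+\lambda\rho_j$. For every $j\ge0$, the function $f_j$
is $\lambda q^j$-Lipschitz, and
\begin{equation}
 f_j(x^+)\le f_{j+1}(x)\qquad\text{for every successor $x^+$ of $x$}.
 \label{eq:shift}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:radius}, $\rho_{j+1}=\sum_{t=0}^{j}q^{j-t}\,b\circ\Psi^t$.
The term $t=0$ is $q^jb$, and the other terms sum to $\rho_j\circ\Psi$.
Thus
\begin{equation}
 f_{j+1}=f_j\circ\Psi+\lambda q^j\,b.
 \label{eq:backward}
\end{equation}
If $f_j$ is $\lambda q^j$-Lipschitz, then \eqref{eq:lipschitz} gives
$f_{j+1}$ the constant $\lambda q^j(a+\delta_A)=\lambda q^{j+1}$. This
proves the first claim by induction. For a successor, it follows that
$f_j(x^+)\le f_j(\Psi x)+\lambda q^jb(x)=f_{j+1}(x)$.
\end{proof}

By \eqref{eq:functions}, the proposition applies to $g_{i,j}$ with
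$\lambda=d_i$ and to $\tau_j$ with $\lambda=1$.

\subsection{Invariant admissibility}

Let $V_i(x)$ be the largest left-hand side in \eqref{eq:tests} for row
$i$. Then $H_i\Co z\le V_i(x)$, because $\Np\ge1$, and
\begin{equation}
 \mathcal S_{\Np}=\{x:v\in\mathcal V,\ V_i(x)\le h_i\text{ for all }i\}.
 \label{eq:sublevel}
\end{equation}

\begin{proposition}[Nonincreasing row certificate]
\label{prop:certificate}
Suppose $q<1$ and $\Np\ge\max\{1,L\}$. Each $V_i$ is convex and
continuous, and $V_i(x^+)\le V_i(x)$ for every pair $x$ and every
successor $x^+$ of $x$.
\end{proposition}

\begin{proof}
\textit{Regularity.}
The function $b$ is a maximum of seminorms plus a constant, so it is
convex. Linear substitutions, nonnegative combinations, and maxima
preserve convexity. Hence $V_i$ is convex. A convex function that is
finite on a whole Euclidean space is continuous
\citep[Corollary~10.1.1]{rockafellar1970}.

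\textit{End of the horizon.}
Since $\Np\ge L$, the pairs $\Psi^{\Np}x$ and $\xe$ differ only in their
output histories. Write $\Psi^{\Np}x=\xe+e$, so that
$\tau_{\Np}(x)=\no e+\rho_{\Np}(x)$. The function $g_{i,0}$ is
$d_i$-Lipschitz and equals $c_i(v)$ at $\xe$. The function
$\tau_1=\tau_0\circ\Psi+b$ is $q$-Lipschitz by
Proposition~\ref{prop:backward} and equals $b(\xe)=(1-q)\mu(v)$ at $\xe$.
Therefore
\begin{align}
 g_{i,\Np}(x)&=g_{i,0}(\xe+e)+d_i\rho_{\Np}(x)
   \le c_i(v)+d_i\tau_{\Np}(x),\label{eq:last-stage}\\
 \tau_{\Np+1}(x)&=\tau_1(\xe+e)+q\rho_{\Np}(x)
   \le(1-q)\mu(v)+q\tau_{\Np}(x).\label{eq:last-entry}
\end{align}

\textit{Tests at the successor.}
The reference is unchanged, so the floor value is unchanged. For $j<\Np$,
\eqref{eq:shift} gives $g_{i,j}(x^+)\le g_{i,j+1}(x)\le V_i(x)$, where the
case $j=\Np-1$ uses \eqref{eq:last-stage}. Finally, \eqref{eq:shift} and
\eqref{eq:last-entry} give
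$\tau_{\Np}(x^+)\le\max\{\mu(v),\tau_{\Np}(x)\}$. Since $d_i\ge0$, the
entry value at $x^+$ is also at most $V_i(x)$.
\end{proof}

\subsection{Robust reference governor}

Given a request $r_k\in\mathbb R^m$, the feasible fractions and the update
are
\begin{equation}
\begin{aligned}
 \mathcal A_k&=\bigl\{\alpha\in[0,1]:
  \bigl(\xi_k,v_{k-1}+\alpha(r_k-v_{k-1})\bigr)\in\mathcal S_{\Np}\bigr\},\\
 v_k&=v_{k-1}+\alpha_k(r_k-v_{k-1}),\qquad\alpha_k\in\mathcal A_k.
\end{aligned}
\label{eq:update}
\end{equation}
The DDRG takes $\alpha_k=\max\mathcal A_k$. What remains is the usual
governor induction \citep{gilbert1999,nguyen2026}.

\begin{theorem}[Recursive feasibility and constraint satisfaction]
\label{thm:rg}
In the setting of Section~\ref{sec:setup}, let $\mathcal P$ be compact,
$q<1$, $\Np\ge\max\{1,L\}$, and $(\xi_0,v_{-1})\in\mathcal S_{\Np}$.
Consider any true model $\Theta\in\mathcal P$, disturbances
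$w_k\in\mathcal W$, requests $r_k$, and selections
$\alpha_k\in\mathcal A_k$. Then, for all $k\ge0$:
\begin{enumerate}
\item The set $\mathcal A_k$ is compact and contains $0$, so its maximum
is attained. If $\mathcal V$ is convex, then
$\mathcal A_k=[0,\max\mathcal A_k]$.
\item Both $(\xi_k,v_{k-1})$ and $(\xi_k,v_k)$ lie in $\mathcal S_{\Np}$.
Moreover, $Hy_k\le h$ and $v_k\in\mathcal V$.
\item The update satisfies
$\|v_k-r_k\|_2=(1-\alpha_k)\|v_{k-1}-r_k\|_2$. The choice
$\alpha_k=\max\mathcal A_k$ minimizes this distance over the feasible
points of the segment. It gives $\alpha_k=1$ and $v_k=r_k$ whenever
$(\xi_k,r_k)\in\mathcal S_{\Np}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Feasible fractions.}
Suppose $(\xi_k,v_{k-1})\in\mathcal S_{\Np}$, as is assumed for $k=0$.
Then $0\in\mathcal A_k$. By \eqref{eq:sublevel} and
Proposition~\ref{prop:certificate}, $\mathcal S_{\Np}$ is closed, and it
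is convex when $\mathcal V$ is. Its affine preimage $\mathcal A_k$ in
$[0,1]$ inherits both properties. This gives item~1.

\textit{Safety and the next sample.}
Any $\alpha_k\in\mathcal A_k$ gives $x_k\in\mathcal S_{\Np}$. Hence
$v_k\in\mathcal V$ and $H_iy_k\le V_i(x_k)\le h_i$, which gives item~2.
By \eqref{eq:successor} and Proposition~\ref{prop:certificate},
$V_i(\xi_{k+1},v_k)\le V_i(x_k)\le h_i$ in every row. Thus
$(\xi_{k+1},v_k)\in\mathcal S_{\Np}$, and the induction continues.

\textit{Optimality on the segment.}
Item~3 follows from $v_k-r_k=(1-\alpha_k)(v_{k-1}-r_k)$ and the fact that
$(\xi_k,r_k)\in\mathcal S_{\Np}$ means $1\in\mathcal A_k$.
\end{proof}

\section{Bounded output-measurement noise}
\label{sec:noise}

Suppose now that the governor reads $\widetilde y_k=y_k+\nu_k$, where
$\nu_k\in\mathcal N_{\mathrm o}:=\{n:\|n\|_\infty\le\epsilon_{\mathrm o}\}$
for all $k\ge-L$. The measured history $\widetilde\xi_k$ contains these
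readings and the exact applied references. The offline outputs carry errors
of infinity norm at most $\epsilon_{\mathrm d}$. Let
$\mathcal P_{\mathrm{EIV}}$ be the set of matrices in $\mathcal K$ that
reproduce the noisy record for some such error sequence and some
disturbances in $\mathcal W$. The actual errors and disturbances show that
$\Theta\in\mathcal P_{\mathrm{EIV}}$.

Fix a compact set $\mathcal P_\nu\supseteq\mathcal P_{\mathrm{EIV}}$, a
nominal model $\widehat\Theta_\nu\in\mathcal P_{\mathrm{EIV}}$, and a
finite forcing bound $\Omega_\nu$ such that
\begin{equation}
 \Bigl\|\Eo\Bigl(w+n-\sum_{j=0}^LF_j(M)n_j\Bigr)\Bigr\|_{\mathrm o}
 \le\Omega_\nu
 \label{eq:forcing}
\end{equation}
for all $M\in\mathcal P_\nu$, $w\in\mathcal W$, and
$n,n_0,\ldots,n_L\in\mathcal N_{\mathrm o}$. Repeat the preceding
definitions with $(\mathcal P_\nu,\widehat\Theta_\nu,\Omega_\nu)$ in place
of $(\mathcal P,\widehat\Theta,\omega)$, and mark the resulting objects by
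$\nu$. Propositions~\ref{prop:backward} and~\ref{prop:certificate} use
neither the origin of the compact model set nor the value of $\omega$.
They therefore remain valid when $q_\nu<1$. With
$s_i=\epsilon_{\mathrm o}\|H_i\|_1$, Nguyen's measured-history admissible
set is
\[
 \mathcal S^\nu_{\Np}
 =\{x:v\in\mathcal V,\ V_i^\nu(x)\le h_i+s_i\text{ for all }i\}.
\]

\begin{theorem}[Safety with bounded measurement noise]
\label{thm:noise}
Under these assumptions, let $q_\nu<1$, $\Np\ge\max\{1,L\}$,
$(\widetilde\xi_0,v_{-1})\in\mathcal S^\nu_{\Np}$, and $Hy_0\le h$. The
last condition holds, in particular, if $H_i\widetilde y_0+s_i\le h_i$ for
all $i$. Apply \eqref{eq:update} with $\widetilde\xi_k$ and
$\mathcal S^\nu_{\Np}$, for arbitrary requests and any feasible fractions.
Then, for all $k\ge0$:
\begin{enumerate}
\item The set of feasible fractions contains $0$ and has a maximum. It is
an interval if $\mathcal V$ is convex.
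\item Both $(\widetilde\xi_k,v_{k-1})$ and $(\widetilde\xi_k,v_k)$ lie in
$\mathcal S^\nu_{\Np}$.
\item The physical output satisfies $Hy_k\le h$, and $v_k\in\mathcal V$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Feasible fractions.}
Suppose $(\widetilde\xi_k,v_{k-1})\in\mathcal S^\nu_{\Np}$. Item~1 follows
from Proposition~\ref{prop:certificate} as in Theorem~\ref{thm:rg}. The
accepted pair $\widetilde x_k=(\widetilde\xi_k,v_k)$ lies in
$\mathcal S^\nu_{\Np}$, so $v_k\in\mathcal V$.

\textit{Sensor completion.}
Following \citet{nguyen2026}, vary the next sensor error while keeping the
physical output fixed. For $n\in\mathcal N_{\mathrm o}$, let $x^+(n)$ be
the pair formed by $v_k$ and the history that the reading $y_{k+1}+n$
would produce. By \eqref{eq:system},
\[
 x^+(n)=\Psi_\nu\widetilde x_k
 +\Eo\Bigl((\Theta-\widehat\Theta_\nu)\widetilde x_k
 +w_k+n-\sum_{j=0}^LF_j\nu_{k-j}\Bigr).
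\]
By \eqref{eq:forcing}, this is a successor of $\widetilde x_k$.
Proposition~\ref{prop:certificate} gives
\[
 H_i(y_{k+1}+n)\le V_i^\nu(x^+(n))\le V_i^\nu(\widetilde x_k)\le h_i+s_i.
\]
Taking $n=\nu_{k+1}$ shows that
$(\widetilde\xi_{k+1},v_k)\in\mathcal S^\nu_{\Np}$, which continues the
induction. Taking $n=\epsilon_{\mathrm o}\operatorname{sign}(H_i^\top)$
makes $H_in=s_i$ and shows that $H_iy_{k+1}\le h_i$.

\textit{Initial sample.}
Safety at $k=0$ is assumed. The stated test implies it because
$H_iy_0=H_i\widetilde y_0-H_i\nu_0\le H_i\widetilde y_0+s_i$.
\end{proof}

\section{Comparison with tube-inclusion proofs}
\label{sec:comparison}

The forward recursion \eqref{eq:radius} appends a step at the end of the
prediction. A restart changes its beginning. A proof based on
\eqref{eq:radius} must therefore follow that change through the horizon.
\citet[Proposition~2]{nguyen2026} does so with two nominal trajectories,
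two radius sequences, and an auxiliary bound on the distance between the
trajectories. The proofs of Theorem~1 in the extended versions of
\citet{koehler2019,koehler2021} have the same structure. Those two
theorems also cover optimized inputs, with model adaptation or nonlinear
dynamics, which we do not treat. The backward recursion
\eqref{eq:backward} isolates the first step, where the restart occurs.
Only one number, the Lipschitz constant, then passes through the
induction.

The terminal argument also shortens. Proposition~4 of \citet{nguyen2026}
shows that terminal sets are safe and invariant, characterizes when a tube
lies in one, proves invariance at each fixed radius, and eliminates the
radius. A support-function formula converts the inclusions into
inequalities. None of these steps is needed here. We retain only the
scalar inequality \eqref{eq:last-entry}, which occurs in Nguyen's proof
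and has an analogue in \citet[Proposition~3]{koehler2019}. It now follows
from the case $j=1$ of Proposition~\ref{prop:backward}, so the relation
$q=a+\delta_A$ enters a single estimate.

The geometric statements can still be read off if they are wanted. Fix $x$
and $j$, let $\widehat z$ be the output history of $\Psi^{j+1}x$, and let
$f_0$ be the distance from the output history of a pair to $\widehat z$.
With $\lambda=1$, inequality \eqref{eq:shift} becomes
\[
 f_0(\Psi^jx^+)+\rho_j(x^+)\le\rho_{j+1}(x),
\]
which is the inclusion of the restarted tube in the preceding one.
Applying \eqref{eq:shift} a total of $j+1$ times along a held-reference
trajectory from $x$ places its output history at step $j+1$ within
$\rho_{j+1}(x)$ of $\widehat z$. Finally, \eqref{eq:last-stage} and
\eqref{eq:last-entry} give $\mathcal S_{\Np}\subseteq\mathcal S_{\Np+1}$.

\section{Conclusion}

The stage and entry tests of the DDRG come from one backward recursion.
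For a compact model set, $q<1$, and $\Np\ge\max\{1,L\}$, a single
Lipschitz estimate makes the largest test value in each row nonincreasing
under a held reference. Recursive feasibility and constraint satisfaction
follow from admissible initialization. With a forcing bound that covers
the sensor errors and a physically safe initial output, the same
inequality gives the guarantee under bounded measurement noise.

\end{document}
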